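# The Efficiency of Density Thompson Sampling: Sharp Limits for Small and Large Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density Thompson Sampling (DTS) is the allocation rule that Che and Namkoong obtain as the long-horizon limit of their planning method for batched experiments. We determine how far it can be improved. We work in their Gaussian sequential experiment with $K$ arms, known variances, a unique best arm, and bounded batch sizes. Efficiency is the asymptotic decay exponent of the posterior error probability, divided by the best possible exponent. With three or more arms, DTS is strictly inefficient on every instance, however small the batches. For small batches the loss is slight: as the signal-to-noise ratio of a batch tends to zero, the worst-case efficiency over all instances and all $K$ tends to exactly $12\sqrt2-16\approx0.97$. Over all bounded batch sizes, the worst-case efficiency is exactly $4\sqrt{K-1}/(1+\sqrt{K-1})^2$, so DTS can lose a factor of about $\sqrt K/4$. One family of instances, with unequal variances, approaches both worst cases. With equal variances, DTS is at least as efficient as top-two sampling with its default parameter $1/2$.

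## 1 Introduction

An experimenter who compares many treatments can rarely react to each observation. Outcomes arrive in batches, and the main design decision is how to divide the next batch among the arms. Che and Namkoong [3] model this decision by a Gaussian sequential experiment and propose Residual Horizon Optimization (RHO), which repeatedly plans the best static use of the remaining budget.

Their analysis of RHO produces a new sampling rule. When the remaining budget grows and the planned allocation stays away from zero, that allocation converges to *Density Thompson Sampling* [3, Theorem 2]. DTS differentiates each arm's posterior probability of being best with respect to the arm's posterior mean. It then samples the arm in proportion to the square root of this derivative, times the arm's noise level. From bounds on these weights at a fixed posterior, Che and Namkoong argue that DTS avoids the excessive sampling of the best arm that hampers Thompson sampling. To our knowledge, the efficiency of DTS over the course of an experiment has not been determined.

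There is good reason to expect DTS to be optimal. The best long-run allocation is characterized by two conditions [6]: equal evidence against all suboptimal arms, and a sum-of-squares balance between the best arm and the others. DTS directs its effort toward the arms with the least evidence against them. We show that it also satisfies the balance condition asymptotically *in every single batch*, with no tuning.

Nevertheless, DTS is not optimal. The balance condition is nonlinear, and the DTS allocation never stops fluctuating, so the average of the allocations is not balanced. Our main contribution is the exact worst-case cost of this effect. We assume known variances, a unique best arm, and bounded batches. We compare the decay exponent of the posterior error probability with the best possible exponent, as the budget tends to infinity.

| Setting | Asymptotic efficiency of DTS |
|---|---|
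| $K=2$ | $1$ |
| $K\ge3$, every instance and every bounded batch schedule | strictly less than $1$ |
| Worst case over instances and $K$, in the small-batch limit | $12\sqrt2-16=0.9705\ldots$ |
| Worst case over $K$-arm instances and bounded batch schedules | $4\sqrt{K-1}/(1+\sqrt{K-1})^2$ |
| Equal variances, every bounded batch schedule | at least that of top-two sampling with parameter $1/2$ |

In the small-batch limit, no policy improves the exponent of DTS by more than 3.1%, whatever the gaps, variances, and number of arms. The corresponding guarantee for top-two sampling with parameter $1/2$ is a factor of two [13]. With large batches and a noisy best arm, DTS can be improved by a factor that grows like $\sqrt K/4$.

**Paper outline.** Section 2 describes the model and shows that each DTS allocation is asymptotically balanced. Section 3 states the impossibility result, the efficiency guarantees, and the examples that make the guarantees sharp. Section 4 discusses limitations and related work. All proofs are in the appendix.

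## 2 Density Thompson Sampling in the Gaussian sequential experiment

There are $K=m+1\ge2$ arms, labeled $0,\dots,m$, with fixed unknown means $h_i$ and known variances $s_i^2>0$. At epoch $t$, the experimenter divides a batch of size $b_t$ according to a probability vector $\pi_t$ and observes
$$G_{t,i}=\pi_{t,i}h_i+s_i\sqrt{\pi_{t,i}/b_t}\;Z_{t,i},$$
where the $Z_{t,i}$ are independent standard normals. This is the model of [3, Definition 1].

The prior is a product of nondegenerate Gaussians. Under the posterior $\Pi_t$, the means are therefore independent variables $\theta_i\sim\mathcal N(\mu_{t,i},\sigma_{t,i}^2)$. In terms of the effective sample sizes $N_{t,i}=s_i^2/\sigma_{t,i}^2$, the updates are
$$N_{t+1,i}=N_{t,i}+b_t\pi_{t,i},\qquad N_{t+1,i}\,\mu_{t+1,i}=N_{t,i}\,\mu_{t,i}+b_tG_{t,i}.$$
Up to a constant contributed by the prior, $B_t=\sum_iN_{t,i}$ is the budget spent. DTS is the policy
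$$\pi_{t,i}\propto s_i\sqrt{D_{t,i}},\qquad D_{t,i}=\frac{\partial}{\partial\mu_{t,i}}\Pi_t\Big(\theta_i=\max_j\theta_j\Big).$$

**Assumption 1.** The best arm is unique and labeled $0$, so that $\Delta_a=h_0-h_a>0$ for $a=1,\dots,m$. The batch sizes are deterministic and positive, with $\sup_tb_t<\infty$ and $\sum_tb_t=\infty$.

We call arms $1,\dots,m$ the *challengers* and index them by $a,a'$. Their means may coincide.

### 2.1 Measuring efficiency

We use the posterior convergence criterion of Russo [13]. For sample sizes $N\in\mathbb R_+^K$, define
$$I_a(N)=\frac{\Delta_a^2}{2(s_0^2/N_0+s_a^2/N_a)},\qquad\Gamma(N)=\min_aI_a(N).$$
Let $\Gamma^\star$ be the maximum of $\Gamma$ over the simplex. The *efficiency* of a policy at epoch $t$ is
$$\mathrm{Eff}_t=\frac{-\log\Pi_t(\theta_0<\max_a\theta_a)}{\Gamma^\star B_t}.$$

If every arm receives unbounded effort, Gaussian tail bounds give
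$$\mathrm{Eff}_t=\Gamma(N_t/B_t)/\Gamma^\star+o(1).\tag{1}$$
Otherwise the posterior error probability does not vanish. Hence $\limsup_t\mathrm{Eff}_t\le1$ almost surely for every policy.

We recall the description of the optimal allocation [6]. The equation $I_a(N)=1$ reads $N_a=g_a(N_0)$, where
$$g_a(y)=\frac{s_a^2}{\Delta_a^2/2-s_0^2/y}.$$
Thus $1/\Gamma^\star$ is the minimum of the strictly convex function $y+\sum_ag_a(y)$ over $y>\max_a2s_0^2/\Delta_a^2$. It follows that $\Gamma$ has a unique maximizer $w^\star$ on the simplex. Its coordinates are positive, $I_a(w^\star)=\Gamma^\star$ for all $a$, and the first-order condition is the *balance equation*
$$(w_0^\star/s_0)^2=\sum_a(w_a^\star/s_a)^2.\tag{2}$$

Efficiency one is attainable under Assumption 1. As in [5], it suffices to play the plug-in estimate of $w^\star$, mixed with the uniform allocation with weight $\min(1,B_t^{-1/2})$. Any loss that we find below is therefore due to DTS and not to batching itself.

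### 2.2 Each DTS allocation is asymptotically balanced

Let $y_{t,a}$ be the posterior density of $\theta_0-\theta_a$ at zero. Define the unit vector $\xi_t\in\mathbb R^m_+$ by
$$\xi_{t,a}=\Big(y_{t,a}\Big/\sum_{a'}y_{t,a'}\Big)^{1/2}.$$

**Lemma 1.** *Let Assumption 1 hold. Under DTS, almost surely $\mu_t\to h$, $\liminf_t\min_iN_{t,i}/B_t>0$, and*
$$\frac{\pi_{t,a}/s_a}{\pi_{t,0}/s_0}=\xi_{t,a}+o(1)\quad\text{for every challenger }a.\tag{3}$$

See Section A.1 for the proof.

Since $\|\xi_t\|_2=1$, the allocation $\pi_t$ satisfies (2) in the limit. The cumulative allocation $N_t$ instead involves an average of the vectors $\xi_t$. This average lies strictly inside the unit ball unless $\xi_t$ settles down. It does not settle down, because the effect of one batch on $\log y_{t,a}$ does not shrink as data accumulate.

## 3 Efficiency of Density Thompson Sampling

### 3.1 DTS is never optimal with three or more arms

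Our first result shows that the fluctuations of $\xi_t$ always have a cost. It covers schedules with $b_t\to0$, so more frequent reallocation does not remove the loss.

**Theorem 1.** *Let Assumption 1 hold and let $K\ge3$. There is a constant $\epsilon>0$, depending only on $h$, $s$, and $\sup_tb_t$, such that DTS almost surely satisfies*
$$\limsup_t\mathrm{Eff}_t\le1-\epsilon,\qquad\limsup_t\frac{N_{t,a}}{B_t}\le(1-\epsilon)w_a^\star\quad\text{for every challenger }a.$$

See Section B for the proof. Relative to the optimal allocation, DTS under-samples every challenger and over-samples the best arm.

### 3.2 How much can be gained

To bound the loss, define
$$\mathcal E(\rho)=\frac{4\rho}{(1+\rho)^2},\qquad\kappa=\Big(\limsup_tb_t\Big)\frac{\max_a\Delta_a^2}{\min_is_i^2}.$$
The function $\mathcal E$ is increasing on $(0,1]$, and $\mathcal E(1/\sqrt2)=12\sqrt2-16$. The number $\kappa$ is the signal-to-noise ratio of one batch. It is small when a single batch has little power to distinguish any two arms.

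**Theorem 2.** *Let Assumption 1 hold. Almost surely, DTS satisfies both*
$$\liminf_t\mathrm{Eff}_t\ge\Big(1-\frac\kappa2\Big)(12\sqrt2-16)\tag{4}$$
*and*
$$\liminf_t\mathrm{Eff}_t\ge\mathcal E(m^{-1/2})=\frac{4\sqrt{K-1}}{(1+\sqrt{K-1})^2}.\tag{5}$$

See Section C.1 for the proof.

Bound (5) rests on the fact that an average of nonnegative unit vectors in $\mathbb R^m$ has norm at least $m^{-1/2}$. Bound (4) is harder, because it must control the fluctuations of $\xi_t$ uniformly in the dimension. Moreover, noise in the estimate of the best arm affects each challenger differently. We handle both difficulties with a weighted soft minimum of the quantities $-\log y_{t,a}$. Its drift has a lower bound that is linear in the allocation, and such a bound survives time averaging.

When the variances are equal, large batches cost at most a factor of two. Let $\Gamma_{1/2}$ be the maximum of $\Gamma(w)$ over the simplex subject to $w_0=1/2$. This is the exponent of top-two Thompson sampling with parameter $1/2$ [13, 15].

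**Proposition 1.** *Let Assumption 1 hold and let all $s_i$ be equal. Almost surely, DTS satisfies $\liminf_t\mathrm{Eff}_t\ge\Gamma_{1/2}/\Gamma^\star\ge1/2$.*

See Section C.2 for the proof.

### 3.3 Both constants are sharp

One family of instances approaches both bounds in Theorem 2. It has $m\ge2$ identical challengers and a noisier best arm:
$$\Delta_a=1,\qquad s_a=1,\qquad s_0=\sqrt m,\qquad b_t\equiv b.\tag{6}$$
Let $\mathsf G_1,\dots,\mathsf G_m$ be independent Gamma variables with shape $3$ and scale $1$, and set
$$\rho_m=\frac{\sqrt m}{2\,\mathbb E\big[(\sum_a\mathsf G_a^{-2})^{1/2}\big]}.$$

**Theorem 3.** *Fix $m\ge2$ and $\epsilon>0$, and run DTS on instance (6).*

1. *For all sufficiently small $b$, almost surely $\limsup_t\mathrm{Eff}_t\le\mathcal E(\rho_m)+\epsilon$. Moreover, $\mathcal E(\rho_m)\to12\sqrt2-16$ as $m\to\infty$.*
2. *For all sufficiently large $b$, almost surely $\limsup_t\mathrm{Eff}_t\le\mathcal E(m^{-1/2})+\epsilon$.*

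See Section D for the proof.

Informally, small batches make the coordinates of $\xi_t$ behave like multiples of the variables $1/\mathsf G_a$. The mean of $1/\mathsf G_a$ is $1/\sqrt2$ times its root mean square, which explains the first constant. Large batches push $\xi_t$ toward the coordinate vectors, whose average has norm $m^{-1/2}$.

Define the *worst-case efficiency* over a class of experiments as the largest constant that bounds $\liminf_t\mathrm{Eff}_t$ from below almost surely throughout the class. Theorems 2 and 3 give the following.

**Corollary 1.** *Consider experiments that satisfy Assumption 1. Over those with $K$ arms, the worst-case efficiency of DTS equals $4\sqrt{K-1}/(1+\sqrt{K-1})^2$. Over those with $\kappa\le\kappa_0$ and any number of arms, it tends to $12\sqrt2-16$ as $\kappa_0\downarrow0$.*

## 4 Discussion

A sampling rule can satisfy the balance equation at every step and still miss the optimal allocation. For DTS, the worst-case cost is about 3% when each batch carries little information, and a factor of order $\sqrt K$ in general.

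Our results concern DTS in the Gaussian sequential experiment as the budget tends to infinity. They do not bound the performance of RHO with a finite residual horizon. They also do not concern Bayes simple regret or the frequentist error exponent, which can behave differently from the posterior exponent [1]. We do not prove that $\mathrm{Eff}_t$ converges, and we do not claim that the factor $1-\kappa/2$ is sharp.

### 4.1 Related work

**Square-root allocations.** The closest work is [3], which introduces DTS and estimates its weights at a fixed posterior. It builds on the single-batch problem of Frazier and Powell [4]. Square roots of pairwise tie densities appear earlier in the linear-loss procedure of Chick and Inoue [17]. There they set targets for total sample sizes, whereas DTS uses them to divide each new batch.

**Optimal allocations and top-two methods.** The balance equation is due to Glynn and Juneja [6]. The same allocation governs fixed-confidence identification [5] and posterior convergence [11, 13]. Chen and Ryzhov [18], Qin and You [12], and Bandyopadhyay, Juneja, and Agrawal [2] give tuning-free sequential rules that converge to it. These rules use the cumulative sample sizes to decide how often to measure the leading arm. Our use of fluid limits is in the spirit of [2], but for DTS the observation noise changes the limit and cannot be discarded.

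**Limiting behavior of Bayesian heuristics.** Ryzhov [14] derives the limiting sampling ratios of expected improvement. Exploration sampling [8] is a batched rule that asymptotically gives half of the budget to the best arm; see also the corrections in [1]. Han [7] shows that noise has a persistent effect on Thompson sampling when several arms are optimal. The effect studied here occurs with a unique best arm.

**Tools.** The function $\mathcal E$ is the reciprocal of the constant in the Kantorovich inequality. Section D.1 uses the classical relation between squared Bessel processes and Wright–Fisher diffusions [10, 16], in the form of a generator identity that we verify directly. Averaging through test functions is standard in stochastic approximation [9].

## References

[1] K. Ariu, M. Kato, J. Komiyama, K. McAlinn, and C. Qin. Policy choice and best arm identification: Asymptotic analysis of exploration sampling. arXiv:2109.08229, 2021.

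[2] A. Bandyopadhyay, S. Juneja, and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. *NeurIPS*, 2024.

[3] E. Che and H. Namkoong. Adaptive experimentation at scale: A computational framework for flexible batches. arXiv:2303.11582, 2023.

[4] P. Frazier and W. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 2010.

[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[6] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. *Winter Simulation Conference*, 2004.

[7] Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

[8] M. Kasy and A. Sautmann. Adaptive treatment assignment in experiments for policy choice. *Econometrica*, 2021.

[9] H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

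[10] S. Pal. Analysis of market weights under volatility-stabilized market models. *Annals of Applied Probability*, 2011.

[11] C. Qin, D. Klabjan, and D. Russo. Improving the expected improvement algorithm. *NeurIPS*, 2017.

[12] C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

[13] D. Russo. Simple Bayesian algorithms for best-arm identification. *Operations Research*, 2020.

[14] I. Ryzhov. On the convergence rates of expected improvement methods. *Operations Research*, 2016.

[15] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, and M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*, 2020.

[16] J. Warren and M. Yor. The Brownian burglar: Conditioning Brownian motion by its local time process. *Séminaire de Probabilités XXXII*, 1998.

[17] S. Chick and K. Inoue. New two-stage and sequential procedures for selecting the best simulated system. *Operations Research*, 2001.

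[18] Y. Chen and I. Ryzhov. Balancing optimal large deviations in sequential selection. *Management Science*, 2023.

## A Derivations of the DTS dynamics

Throughout the appendix, Assumption 1 holds and the policy is DTS. Asymptotic statements hold almost surely. Positive constants $c,C$ may change from line to line, and may depend on the sample path unless we say otherwise. Auxiliary symbols are local to the proof in which they appear.

We use two standard facts about a square-integrable martingale with predictable variation $\langle M\rangle_t$. It converges on $\{\langle M\rangle_\infty<\infty\}$, and it is $o(\langle M\rangle_t)$ on the complement.

### A.1 Proof of Lemma 1

We often suppress $t$. Let $\phi_i,\Phi_i$ be the posterior density and distribution function of $\theta_i$. Let $\phi,\bar\Phi$ be the standard normal density and tail. Differentiating under the expectation gives
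$$D_i=\mathbb E_{\Pi_t}\Big[\phi_i\big(\max_{j\ne i}\theta_j\big)\Big]=\sum_{j\ne i}W_{ij},\qquad W_{ij}=\int\phi_i\phi_j\prod_{l\ne i,j}\Phi_l.$$

**Consistency.** The process $N_{t,i}(\mu_{t,i}-h_i)$ is a martingale with predictable variation $s_i^2(N_{t,i}-N_{0,i})$. Hence $\mu_{t,i}$ converges, and its limit is $h_i$ if $N_{t,i}\to\infty$.

Suppose that $N_{t,i}$ stays bounded. All posterior means and variances are bounded, and $\sigma_{t,i}$ is bounded below, so $D_i\ge c$. For every $j$ we have $D_j\le\sup\phi_j\le C\sqrt{B_t}$. Therefore $\pi_{t,i}\ge cB_t^{-1/4}$. Since $\sum_tb_tB_t^{-1/4}=\infty$, this is a contradiction. Thus $\mu_t\to h$.

**Bounds on the tie densities.** Take $t_0$ such that $\mu_{t,0}-\mu_{t,a}\ge\Delta_a/2$ for all $a$ and $t\ge t_0$. Put
$$z_a=\frac{\mu_0-\mu_a}{\sqrt{\sigma_0^2+\sigma_a^2}},\qquad z_*=\min_az_a,\qquad\text{so that}\quad y_a=\frac{\phi(z_a)}{\sqrt{\sigma_0^2+\sigma_a^2}}.$$
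The function $\phi_0\phi_a/y_a$ is the density of a Gaussian variable $X_a$ with variance at most $\sigma_0^2$ and mean
$$\bar x_a=\mu_0-z_a\sigma_0^2/\sqrt{\sigma_0^2+\sigma_a^2}\ \ge\ \mu_0-z_a\sigma_0.$$
Consequently,
$$W_{0a}=y_a\,\mathbb E\prod_{a'\ne a}\Phi_{a'}(X_a),\qquad\bar x_a-\mu_{a'}\ge z_*\sqrt{\sigma_0^2+\sigma_{a'}^2}-z_a\sigma_0.\tag{7}$$
For two challengers,
$$W_{aa'}\le\sup\phi_{a'}\int\phi_a\Phi_0\le C\sqrt{B_t}\,\bar\Phi(z_a).\tag{8}$$

**Linear growth.** Let $\underline N_t=\min_iN_{t,i}$, and let $\hat a$ minimize $z_a$. By (7) and (8), every $D_j$ is at most $C\sqrt{B_t}\,\phi(z_*)$. By (7), $\bar x_{\hat a}\ge\mu_{a'}$ for every challenger $a'$, so
$$\min(D_0,D_{\hat a})\ge W_{0\hat a}\ge2^{-m}y_{\hat a}\ge c\sqrt{\underline N_t}\,\phi(z_*).$$
Arms $0$ and $\hat a$ therefore each receive a fraction at least $c(\underline N_t/B_t)^{1/4}$ of the batch. Since $z_a^2\asymp\min(N_{t,0},N_{t,a})$, one of these two arms has sample size at most $C\underline N_t$. Call it $i_t$.

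Over the epochs $t'\in[t_0,t)$ with $i_{t'}=i$, arm $i$ receives total effort at most $C\underline N_t+\sup b_{t'}$, which is $O(\underline N_t)$. Summing over arms,
$$\underline N_t\ge c\sum_{t_0\le t'<t}b_{t'}(\underline N_{t'}/B_{t'})^{1/4}.$$
If $\liminf\underline N_t/B_t=0$, this ratio tends to zero along the times at which it attains a new minimum. At those times the last display gives $\underline N_t/B_t\ge c(\underline N_t/B_t)^{1/4}(1-B_{t_0}/B_t)$, a contradiction.

**The allocation.** We now have $\sigma_i\asymp B_t^{-1/2}$ and $z_a\asymp B_t^{1/2}$. Let $S=\sum_ay_a$. By (8) and $\bar\Phi(z)\le\phi(z)/z$, we have $W_{aa'}=o(y_a)$.

If $z_a\le z_*+1$, then (7) gives $\bar x_a-\mu_{a'}\ge c$, so $W_{0a}=(1-o(1))y_a$. Otherwise $W_{0a}\le y_a\le Ce^{-z_*}S$. In both cases $W_{0a}=y_a+o(S)$. Hence $D_a=y_a+o(S)$ and $D_0=S+o(S)$, which proves (3). ∎

### A.2 Increments of the log densities

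Write $L_{t,a}=-\log y_{t,a}$ and $d_t=b_t\pi_{t,0}/s_0$. Then $\xi_{t,a}\propto e^{-L_{t,a}/2}$, and Lemma 1 gives
$$L_{t,a}=I_a(N_t)+o(B_t),\qquad\frac{d_t}{b_t}=\frac1{s_0+\sum_as_a\xi_{t,a}}+o(1).\tag{9}$$
Split each gap as $\Delta_a=u_a(N)+v_a(N)$, where
$$u_a(N)=\Delta_a\frac{s_0^2/N_0}{s_0^2/N_0+s_a^2/N_a}.$$
Differentiation gives $\partial I_a/\partial N_0=u_a^2/(2s_0^2)$ and $\partial I_a/\partial N_a=v_a^2/(2s_a^2)$. By (3), $N_{t,a}/s_a\le(1+o(1))N_{t,0}/s_0$, so
$$\liminf_tv_a(N_t)\ge\Delta_as_a/(s_0+s_a).\tag{10}$$

Let $\hat u_{t,a},\hat v_{t,a}$ denote $u_a(N_t),v_a(N_t)$ with $\Delta_a$ replaced by $\mu_{t,0}-\mu_{t,a}$. Define
$$A_{t,a}=\frac{\hat u_{t,a}\sqrt{b_t\pi_{t,0}}}{s_0},\qquad V_{t,a}=\frac{\hat v_{t,a}\sqrt{b_t\pi_{t,a}}}{s_a},$$
$$\Lambda_{t,a}=\tfrac12(A_{t,a}^2+V_{t,a}^2)+A_{t,a}Z_{t,0}-V_{t,a}Z_{t,a}.$$
By Lemma 1, $A_{t,a}$ and $V_{t,a}$ are eventually positive, and
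$$A_{t,a}^2=d_t\Big(\frac{u_a(N_t)^2}{s_0}+o(1)\Big),\qquad V_{t,a}^2=d_t\Big(\frac{v_a(N_t)^2}{s_a}\xi_{t,a}+o(1)\Big).\tag{11}$$
Let $\mathbb E_t$ denote expectation over $Z_t$ given the past.

**Lemma 2.** *Let $F:\mathbb R^m\to\mathbb R$ be Lipschitz. Let $\tilde L_t=L_t+\ell_t$, where $\ell_t$ is determined by the past and $\ell_{t+1}-\ell_t=o(b_t)$. Define $\mathcal D_tF=\mathbb E_tF(\tilde L_t+\Lambda_t)-F(\tilde L_t)$. Then*
$$F(\tilde L_t)=\sum_{t'<t}\mathcal D_{t'}F+o(B_t).$$

We take $\ell_t=0$ except in Section C.1.1.

*Proof.* We have $L_a=z_a^2/2+\frac12\log(2\pi(\sigma_0^2+\sigma_a^2))$. The second term changes by $O(b_t/B_t)$ in one epoch. With $S_i=N_i\mu_i$, the first term is
$$\min_x\sum_{i\in\{0,a\}}\frac{(S_i-N_ix)^2}{2s_i^2N_i},$$
and the minimizer is $\bar x_a=\mu_0-\hat u_a=\mu_a+\hat v_a$. The derivatives of this expression in $S_i$ and $N_i$ are $(\mu_i-\bar x_a)/s_i^2$ and $(\bar x_a^2-\mu_i^2)/(2s_i^2)$. The expression is smooth and homogeneous of degree one in $(S,N)$. By Lemma 1, its Hessian is therefore $O(1/B_t)$ on the segment between consecutive states.

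The increments of $N_i$ and $S_i$ are $b_t\pi_{t,i}$ and $b_t\pi_{t,i}h_i+s_i\sqrt{b_t\pi_{t,i}}Z_{t,i}$. Taylor's formula and $\mu_t\to h$ give
$$\tilde L_{t+1}-\tilde L_t=\Lambda_t+o(b_t)(1+\|Z_t\|_2^2).$$
The martingale strong law gives $\sum_{t'<t}b_{t'}\|Z_{t'}\|_2^2=O(B_t)$, so the norms of the errors sum to $o(B_t)$. The martingale differences $F(\tilde L_t+\Lambda_t)-\mathbb E_tF(\tilde L_t+\Lambda_t)$ have conditional variance $O(b_t)$. They also sum to $o(B_t)$. ∎

### A.3 Fluid limits

Let $\bar N$ be the piecewise linear path with $\bar N(0)=0$ and $\bar N(B_t)=N_t$. A *fluid limit* is a uniform limit $\nu$ on $[0,1]$ of the paths $\tau\mapsto\bar N(\tau B_{t_k})/B_{t_k}$, along some sequence $t_k\to\infty$.

These paths are uniformly Lipschitz, so every limit point of $N_t/B_t$ equals $\nu(1)$ for some fluid limit. The derivative $\dot\nu$ lies in the simplex almost everywhere, and $\nu_i(\tau)\ge c\tau$ by Lemma 1. The function $\Gamma\circ\nu$ is Lipschitz, and we write $\dot\Gamma$ for its derivative.

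**Lemma 3.** *Every fluid limit has the following properties at almost every $\tau$.*

1. *We have $\dot\nu_0>0$, and the ratios $r_a=(\dot\nu_a/s_a)/(\dot\nu_0/s_0)$ satisfy $\|r\|_2\le1\le\|r\|_1$.*
2. *Every $a$ in the nonempty set $\mathcal A=\{a:\dot\nu_a>0\}$ satisfies $I_a(\nu)=\Gamma(\nu)$ and*
$$\dot\Gamma=\frac{u_a(\nu)^2}{2s_0^2}\dot\nu_0+\frac{v_a(\nu)^2}{2s_a^2}\dot\nu_a>0.$$

*Proof.* By (3), the vector $(\pi_{t,i}/s_i)_i$ is within $o(1)$ of the closed convex cone
$$\{n\ge0:\|(n_a)_a\|_2\le n_0\le\textstyle\sum_an_a\}.$$
Hence $(\dot\nu_i/s_i)_i$ lies in this cone, which gives the first claim.

Suppose that $I_a(\nu(\tau))>\Gamma(\nu(\tau))$. By (9), $\xi_{t,a}\to0$ uniformly over the epochs that correspond to a neighborhood of $\tau$, so $\nu_a$ is constant there. Thus, for $a\in\mathcal A$, the nonnegative function $I_a\circ\nu-\Gamma\circ\nu$ vanishes at $\tau$. Its derivative at $\tau$ is therefore zero. ∎

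## B Proof of Theorem 1

In this section, constants depend only on $h$, $s$, and $\sup_tb_t$, and inequalities hold for all large $t$. Let $r_a^\star=(w_a^\star/s_a)/(w_0^\star/s_0)$. By (2), $r^\star$ is a unit vector with positive coordinates.

**The vector $\xi_t$ cannot stay near $r^\star$.** Define
$$\varphi(L)=L_1-L_2-2\log(r_2^\star/r_1^\star),\qquad F=-\cos\varphi.$$
Since $L_{t,1}-L_{t,2}=2\log(\xi_{t,2}/\xi_{t,1})$, the number $\varphi_t=\varphi(L_t)$ is small when $\xi_t$ is near $r^\star$.

Given the past, $\Lambda_{t,1}-\Lambda_{t,2}$ is Gaussian. Its mean $\eta_t$ and variance $f_t$ satisfy $|\eta_t|+f_t\le Cb_t$ and $f_t\ge V_{t,1}^2$. We have
$$\mathcal D_tF=(1-e^{-f_t/2}\cos\eta_t)\cos\varphi_t+e^{-f_t/2}\sin\eta_t\sin\varphi_t.$$
In particular, $|\mathcal D_tF|\le Cb_t$.

If $\xi_{t,1}\ge r_1^\star/2$, then (10) and (11) give $f_t\ge cb_t$. The factor multiplying $\cos\varphi_t$ is then at least $cb_t$. Hence there is $\epsilon_0>0$ such that $\mathcal D_tF\ge cb_t$ whenever $\|\xi_t-r^\star\|_2\le\epsilon_0$.

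Since $F$ is bounded, Lemma 2 gives $\sum_{t'<t}\mathcal D_{t'}F=o(B_t)$. The epochs $t'<t$ with $\|\xi_{t'}-r^\star\|_2>\epsilon_0$ must therefore have total batch size at least $cB_t$.

**Loss of efficiency.** For unit vectors, $1-\langle r^\star,\xi\rangle=\frac12\|\xi-r^\star\|_2^2$. By (3) and (9),
$$\frac{N_{t,0}}{s_0}-\sum_ar_a^\star\frac{N_{t,a}}{s_a}=\frac12\sum_{t'<t}d_{t'}\|\xi_{t'}-r^\star\|_2^2+o(B_t)\ge cB_t.$$
The linear functional on the left vanishes at $w^\star$. So $N_t/B_t$ eventually lies in a fixed compact subset of the simplex that excludes $w^\star$. On this set, $\Gamma\le(1-\epsilon)\Gamma^\star$ for some $\epsilon>0$. The first claim follows from (1).

**Every challenger is under-sampled.** Let $N^\star=w^\star/\Gamma^\star$, and let $\nu$ be a fluid limit. For $\tau>0$, put $N=\nu(\tau)/\Gamma(\nu(\tau))$, so that $I_a(N)\ge1=I_a(N^\star)$ for all $a$.

Integrating the first part of Lemma 3 gives $\sum_a(N_a/s_a)^2\le(N_0/s_0)^2$. If $N_0<N_0^\star$, then $N_a>N_a^\star$ for all $a$, which contradicts this inequality and (2). Hence $N_0\ge N_0^\star$. It follows that $\nu_a\le\Gamma(\nu)N_a^\star$ whenever $I_a(\nu)=\Gamma(\nu)$.

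After the last time at which $I_a(\nu)=\Gamma(\nu)$, the function $\nu_a$ is constant, while $\Gamma(\nu)$ is nondecreasing. Therefore $\nu_a(1)\le\Gamma(\nu(1))N_a^\star\le(1-\epsilon)w_a^\star$. ∎

## C Proofs of the efficiency guarantees

### C.1 Proof of Theorem 2

By (1) and $\Gamma(\nu(1))=\int_0^1\dot\Gamma\,d\tau$, it suffices to bound $\dot\Gamma/\Gamma^\star$ from below almost everywhere along each fluid limit. Fix a time at which Lemma 3 holds. For (5), put $J=\dot\Gamma$. For (4), we may assume $\kappa<2$, and we put $J=\dot\Gamma/(1-\kappa/2)$.

Let $M=\dot\nu/J$, so that $\sum_iM_i=1/J$. For $a\in\mathcal A$, define
$$\alpha_a=\frac{u_a(\nu)}{s_0}\sqrt{\frac{M_0}2},\qquad\beta_a=\frac{v_a(\nu)}{s_a}\sqrt{\frac{M_a}2},\qquad q_a=\frac{s_a/\sqrt{M_a}}{s_0/\sqrt{M_0}}.$$
Lemma 3 and $u_a+v_a=\Delta_a$ give
$$\alpha_a^2+\beta_a^2\le1,\qquad(\alpha_a+\beta_aq_a)^2=\frac{\Delta_a^2M_0}{2s_0^2},\qquad M_a=M_0r_a^2q_a^2.\tag{12}$$

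**Comparison with the optimal allocation.** Let $N^\star=w^\star/\Gamma^\star$, and put
$$x=M_0/N_0^\star,\qquad z_a=(\alpha_a+\beta_aq_a)^2-x.$$
The equation $I_a(N^\star)=1$ says that $z_a=q_a^2M_a/N_a^\star$. Hence $z_a>0$ and $N_a^\star=M_0r_a^2q_a^4/z_a$.

For $\rho\in(0,1]$, write $\zeta=(1-\rho)/2$ and $\bar\zeta=(1+\rho)/2$, so that $\mathcal E(\rho)=\rho/\bar\zeta^2$. Define
$$Q_a=\bar\zeta^2q_a^4/z_a-\rho q_a^2.$$
Since $1/\Gamma^\star\ge N_0^\star+\sum_{a\in\mathcal A}N_a^\star$, we have
$$\frac{\bar\zeta^2}{M_0}\Big(\frac1{\Gamma^\star}-\frac{\mathcal E(\rho)}J\Big)\ge\frac{\bar\zeta^2}x-\rho+\sum_{a\in\mathcal A}r_a^2Q_a.$$
Thus $J\ge\mathcal E(\rho)\Gamma^\star$ follows once we show that
$$\sum_{a\in\mathcal A}r_a^2Q_a\ \ge\ \rho-\frac{\bar\zeta^2}x=\rho^2(x-1-\delta),\qquad\text{where }\delta=\frac{(x-\bar\zeta/\rho)^2}x.\tag{13}$$

Put $k_a=q_a^2-z_a$. By Cauchy–Schwarz, $(\alpha_a+\beta_aq_a)^2\le1+q_a^2$, so $k_a\ge x-1$. Expanding the square shows that
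$$Q_a=k_a+(\zeta z_a-\bar\zeta k_a)^2/z_a\ \ge\ x-1.\tag{14}$$

If $x\le1$, then $\|r\|_2\le1$ gives $\sum r_a^2Q_a\ge x-1$. Since $x+\bar\zeta^2/x\ge2\bar\zeta=1+\rho$, inequality (13) then holds for every $\rho$. From now on, assume that $x>1$.

**Arbitrary batches.** Take $\rho=m^{-1/2}$. Then $\|r\|_2\ge\|r\|_1/\sqrt m\ge\rho$, so (14) implies (13). This proves (5).

**Small batches.** Take $\rho=1/\sqrt2$. We use two results, proved in Sections C.1.1 and C.1.2. The first limits the effect of the fluctuations of $\xi_t$.

**Proposition 2.** *Let $\kappa<2$ and $J=\dot\Gamma/(1-\kappa/2)$. At almost every time, for all $\lambda\ge1$,*
$$\sum_{a\in\mathcal A}r_a^2\frac{(\lambda-\alpha_a)^2}{\beta_a^2}\ge\frac{\lambda^2-1}2.$$

The second is a deterministic inequality for a single challenger.

**Lemma 4.** *Let $\rho=1/\sqrt2$, $x>1$, and $q>0$. Let $\alpha,\beta\ge0$ satisfy $\alpha^2+\beta^2\le1$ and $z=(\alpha+\beta q)^2-x>0$. With $Q=\bar\zeta^2q^4/z-\rho q^2$ and $\delta$ as in (13),*
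$$\big(\alpha+\beta\sqrt{Q/\zeta}\big)^2\ge1+(x-1-\delta)/\zeta.$$

If $x-1-\delta\le0$, then (13) holds because $Q_a>0$. Otherwise, define $\lambda>1$ by $\zeta(\lambda^2-1)=x-1-\delta$. Since $\alpha_a\le1<\lambda$, Lemma 4 gives $Q_a\ge\zeta(\lambda-\alpha_a)^2/\beta_a^2$. By Proposition 2,
$$\sum_{a\in\mathcal A}r_a^2Q_a\ge\frac{\zeta(\lambda^2-1)}2=\rho^2(x-1-\delta).$$
This is (13), and (4) follows. ∎

#### C.1.1 Proof of Proposition 2

Let $\gamma_{t,a}=v_a(N_t)^2/s_a$. By Lemma 1, $\log\gamma_{t,a}$ is bounded and has increments $O(b_t/B_t)$. We apply Lemma 2 with
$$\ell_{t,a}=2\log\gamma_{t,a},\qquad F(L)=-2\log\sum_ae^{-L_a/2}.$$
By (9), $F(\tilde L_t)=\Gamma(N_t)+o(B_t)$.

**One-step drift.** Suppress $t$, and put
$$U=\sum_a\frac{\xi_a}{\gamma_a},\qquad p_a=\frac{\xi_a}{\gamma_aU},\qquad\bar A=\sum_ap_aA_a.$$
Then $\mathcal D_tF=-2\mathbb E_t\log\sum_ap_ae^{-\Lambda_a/2}$. Multiplying the sum by $e^{\bar AZ_0/2}$ does not change this expectation. After doing so, Jensen's inequality gives
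$$\mathcal D_tF\ge-2\log\sum_ap_ae^{-X_a}\ge2\sum_ap_a(1-e^{-X_a}),$$
where
$$X_a=\tfrac18\big(V_a^2+2A_a^2-(A_a-\bar A)^2\big).$$
These numbers satisfy
$$\sum_ap_aX_a=\tfrac18\Big(\sum_ap_aV_a^2+\sum_ap_aA_a^2+\bar A^2\Big),\qquad\sum_ap_a|X_a|\le3\sum_ap_aX_a.$$

Let $\kappa_t=b_t\max_a(\mu_{t,0}-\mu_{t,a})^2/\min_is_i^2$. Then $\limsup\kappa_t=\kappa<2$ and $A_a^2+V_a^2\le\kappa_t$. For large $t$ all $A_a$ are positive, so $-1/4\le X_a$ and $|X_a|\le\kappa_t/4$. For $X\ge-1/4$ we have $1-e^{-X}\ge X-\frac23X^2$. Therefore
$$\mathcal D_tF\ge2\Big(1-\frac{\kappa_t}2\Big)\sum_ap_aX_a\ge\frac14\Big(1-\frac{\kappa_t}2\Big)\Big(\sum_ap_aV_a^2+2\bar A^2\Big).$$
Write $\tilde u_a=u_a(N_t)/\sqrt{s_0}$ and $\bar u=\sum_ap_a\tilde u_a$. Using (11) and $\sum_a\xi_a^2=1$, we obtain
$$\mathcal D_tF\ge\Big(1-\frac\kappa2\Big)\frac{d_t}4\Big(\frac1U+2\bar u^2\Big)-o(b_t).$$

**Linearization.** For all real $\eta,\eta'$ and every $a$, completing squares gives
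$$2\bar u^2\ge4\eta'\bar u-2\eta'^2,\qquad\frac1U\ge4(\eta-\eta'\tilde u_a)-4U(\eta-\eta'\tilde u_a)^2.$$
Average the second inequality with weights $p_a$ and add the first. By (3), $d_tp_aU=b_t\pi_{t,a}/v_a(N_t)^2+o(b_t)$. Hence
$$\frac{\mathcal D_tF}{1-\kappa/2}\ge\Big(\eta-\frac{\eta'^2}2\Big)\frac{b_t\pi_{t,0}}{s_0}-\sum_a\frac{(\eta-\eta'\tilde u_a)^2}{v_a(N_t)^2}\,b_t\pi_{t,a}-o(b_t).$$

**Passage to the limit.** The right side is linear in $N_{t+1}-N_t$, with coefficients that are continuous functions of $N_t/B_t$. Sum over the epochs with $B_t/B_{t_k}$ in a fixed closed subinterval of $(0,1]$, divide by $B_{t_k}$, and let $k\to\infty$. The left side converges by Lemma 2, and the right side converges to a Stieltjes integral against $\nu$. Differentiating, we find that almost everywhere
$$J\ge\Big(\eta-\frac{\eta'^2}2\Big)\frac{\dot\nu_0}{s_0}-\sum_{a\in\mathcal A}\frac{(\eta-\eta'u_a(\nu)/\sqrt{s_0})^2}{v_a(\nu)^2}\,\dot\nu_a.$$
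This holds simultaneously for all rational $\eta,\eta'$, and hence for all real ones.

Put $n=M_0/s_0$. Then $u_a/\sqrt{s_0}=\alpha_a\sqrt{2/n}$ and $M_a/v_a^2=n^2r_a^2/(2\beta_a^2)$. Divide the last display by $J$, and choose $\eta=2/n$ and $\eta'=\sqrt{2/n}/\lambda$. The result is
$$1\ge2-\lambda^{-2}-2\sum_{a\in\mathcal A}r_a^2(1-\alpha_a/\lambda)^2/\beta_a^2,$$
which is the claim. ∎

#### C.1.2 Proof of Lemma 4

Here $\zeta=0.14644\ldots$ and $\bar\zeta=0.85355\ldots$. As in (14), $k=q^2-z\ge x-1>0$. Define
$$\omega=k/z,\qquad Y=\zeta-\bar\zeta\omega,\qquad w=\sqrt{Q/\zeta}\,/\,q.$$
Then $q^2=z(1+\omega)$ and $Q=k+zY^2=q^2(\zeta^2+\bar\zeta^2\omega)$. It follows that
$$\omega=\frac{\zeta(w^2-\zeta)}{\bar\zeta^2},\qquad1+\omega=\frac{\rho+\zeta w^2}{\bar\zeta^2},\qquad Y=\frac{\zeta(1-w^2)}{\bar\zeta},\qquad w>\sqrt\zeta>0.38.$$

**Reduction to a determinant.** Substituting $x=(\alpha+\beta q)^2-z$ turns the claim into
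$$\bar\zeta\alpha^2+2q(1-\zeta w)\alpha\beta+(z-zY^2)\beta^2\le z+\bar\zeta+\delta.$$
This is immediate if $w\ge1/\zeta$, so assume that $w<1/\zeta$. It suffices to show that the largest eigenvalue of the quadratic form on the left is at most $z+\bar\zeta+\delta$. That condition is
$$(z+\delta)(\bar\zeta+zY^2+\delta)\ge z(1+\omega)(1-\zeta w)^2,$$
and it follows from
$$zY^2+\frac{\bar\zeta\delta}z\ge(1+\omega)(1-\zeta w)^2-\bar\zeta.\tag{15}$$

Let $R(w)=\zeta w^2-2\bar\zeta w+\rho/\zeta-\bar\zeta$. Expanding both sides verifies the identity
$$(\rho+\zeta w^2)(1-\zeta w)^2-\bar\zeta^3=\zeta^2(1-w)^2R(w).$$
So the right side of (15) equals $Y^2R(w)/(1+w)^2$.

**Eliminating $z$.** Let $k_*=\bar\zeta/\rho-1=(\sqrt2-1)/2$. If $k<k_*$, then $x\le1+k<\bar\zeta/\rho$, so $\bar\zeta\delta\ge\rho(k_*-k)^2$. Hence the left side of (15) is always at least
$$zY^2+\rho(k_*-\omega z)_+^2/z.$$
For fixed $\omega$, this function of $z$ is nondecreasing beyond $k_*/\omega$. For $z\le k_*/\omega$, it equals
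$$z(Y^2+\rho\omega^2)+\rho k_*^2/z-2\rho k_*\omega.$$
By the arithmetic–geometric mean inequality, it is therefore at least
$$2\rho k_*\Big(\sqrt{\omega^2+Y^2/\rho}-\omega\Big)=\frac{2k_*Y^2}\Omega,\qquad\text{where }\Omega=\omega+\sqrt{\omega^2+\sqrt2\,Y^2}.$$
It remains to prove the one-variable inequality
$$\frac{R(w)\,\Omega}{(1+w)^2}\le2k_*=0.4142\ldots\qquad\text{for }\sqrt\zeta<w<1/\zeta.\tag{16}$$

**The one-variable inequality.** The function $R$ is convex, with $R(0)<4$, $R(10/3)<0$, and $R(1/\zeta)<0$. Thus $R\le0$ on $[10/3,1/\zeta]$, where (16) is trivial, and $R(w)\le4-1.2w$ on $[0,10/3]$.

Suppose that $1\le w\le10/3$. Then $|Y|\le\bar\zeta\omega$, so
$$\Omega\le\Big(1+\sqrt{1+\sqrt2\,\bar\zeta^2}\Big)\frac{\zeta w^2}{\bar\zeta^2}\le0.49w^2.$$
Since $(1+w)^2\ge4w$, the left side of (16) is at most $0.49\,w(4-1.2w)/4\le0.49\cdot\frac56<0.41$.

Suppose that $\sqrt\zeta<w\le1$. Then $Y\ge0$, so
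$$\Omega\le2\omega+1.2Y\le\omega+0.18\le0.202w^2+0.151\le(1+w)^2/10.$$
The last step holds because the convex function $0.102w^2-0.2w+0.051$ is negative at $0.38$ and at $1$. The left side of (16) is therefore at most $0.4$. ∎

### C.2 Proof of Proposition 1

We use the notation of Section C.1 with $J=\dot\Gamma$, and show that $J\ge\Gamma_{1/2}$. If $x\le1$, then (13) holds with $\rho=1$, so $J\ge\Gamma^\star$.

Suppose that $M_0>N_0^\star$. By (12) and Cauchy–Schwarz, $I_a(M)\le1$ for $a\in\mathcal A$. Hence $M_a\le g_a(M_0)$ for every $a$. With equal variances, $\|r\|_1\ge1$ gives
$$M_0\le\sum_aM_a\le\sum_ag_a(M_0).$$
Let $N'$ be an allocation that attains $\Gamma_{1/2}$, rescaled so that $\Gamma(N')=1$. Then $N_0'=\sum_aN_a'\ge\sum_ag_a(N_0')$. The function $y-\sum_ag_a(y)$ is strictly increasing, so $M_0\le N_0'$.

The function $y+\sum_ag_a(y)$ is nondecreasing for $y\ge N_0^\star$. Therefore
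$$\frac1J\le M_0+\sum_ag_a(M_0)\le N_0'+\sum_ag_a(N_0')\le\frac1{\Gamma_{1/2}}.$$
Finally, $w^\star/2$ can be increased coordinatewise to a probability vector with $w_0=1/2$. Hence $\Gamma_{1/2}\ge\Gamma^\star/2$, as observed in [13]. ∎

## D Proof of Theorem 3

On instance (6), write $N_+=\sum_aN_a$. Then $\Gamma(N)\le1/(2m/N_0+2m/N_+)$, with equality when all $N_a$ agree. Thus $\Gamma^\star=1/(8m)$, and (1) and (3) give
$$\mathrm{Eff}_t\le\mathcal E(\varrho_t)+o(1),\qquad\varrho_t=\frac{N_{t,+}}{N_{t,0}}=\frac{\sum_{t'<t}d_{t'}\|\xi_{t'}\|_1}{\sqrt m\sum_{t'<t}d_{t'}}+o(1).\tag{17}$$
It therefore suffices to bound the weighted average of $\|\xi_t\|_1$ from above.

By Lemma 3, $\dot\nu_a=0$ almost everywhere on the set where $\nu_a>\min_{a'}\nu_{a'}$. So all challengers have the same path in every fluid limit. Consequently,
$$N_{t,a}/N_{t,1}\to1,\qquad L_{t,a}-L_{t,1}=o(B_t),\qquad A_{t,a}-A_{t,1}\to0.$$
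With $\gamma_t=v_1(N_t)^2$, equation (11) becomes $V_{t,a}^2=d_t\gamma_t\xi_{t,a}+o(1)$. By (9) and (10), both $d_t/b$ and $\gamma_t$ eventually lie in $[c,1]$, where $c>0$ depends only on $m$.

Call $F$ *invariant* if it is unchanged when the same number is added to every coordinate. For Lipschitz invariant $F$, the noise from the best arm cancels asymptotically. Together with Lemma 2, this gives
$$\mathcal D_tF=\mathbb E_tF(L_t+\Lambda_t')-F(L_t)+o(1),\qquad\sum_{t'<t}\mathcal D_{t'}F=o(t),\tag{18}$$
where $\Lambda_{t,a}'=\frac12V_{t,a}^2-V_{t,a}Z_{t,a}$.

### D.1 Small batches

Let $F$ be invariant, with bounded derivatives of orders one to three. Taylor's formula gives
$$\mathcal D_tF=d_t\gamma_t\,\mathcal LF(L_t)+O(b^{3/2})+o(1),\qquad\mathcal L=\frac12\sum_a\xi_a(\partial_{L_a}+\partial_{L_a}^2).$$
The constant in $O(b^{3/2})$ depends only on $F$ and $m$. The increments of $1/\gamma_t$ are $O(1/t)$, so summation by parts in (18) gives $\sum_{t'<t}\mathcal D_{t'}F/\gamma_{t'}=o(t)$. Hence
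$$\limsup_t\left|\frac{\sum_{t'<t}d_{t'}\mathcal LF(L_{t'})}{\sum_{t'<t}d_{t'}}\right|\le C_F\sqrt b\tag{19}$$
for $b\le1$, with a deterministic constant $C_F$.

**A change of variables.** Put
$$z_a=e^{L_a/2},\qquad|z|=\sum_az_a,\qquad P=z/|z|,\qquad H(P)=\Big(\sum_aP_a^{-2}\Big)^{1/2}.$$
Then $\xi_az_a=|z|/H$ for every $a$, and
$$\mathcal L=\frac{|z|}{8H}\,\mathcal B,\qquad\mathcal B=\sum_a(3\partial_{z_a}+z_a\partial_{z_a}^2).$$
In particular,
$$\mathcal L(2\log|z|)=\frac{3m-1}{4H},\qquad\mathcal L\Big(\frac1m\sum_aL_a\Big)=\frac{\|\xi\|_1}{2m}.\tag{20}$$

Let $f$ be a homogeneous polynomial of degree $n\ge1$. Apply $\mathcal B$ to $f(P)=f(z)|z|^{-n}$ and use Euler's identity. This gives
$$8H\,\mathcal L[f(P)]=(\mathcal Bf)(P)-n(n+3m-1)f(P).\tag{21}$$
The right side has mean zero under the Dirichlet$(3,\dots,3)$ law. Indeed, for a monomial $z^k$ we have $\mathcal Bz^k=\sum_ak_a(k_a+2)z^k/z_a$. When $k_a\ge1$, the Dirichlet moments satisfy $\mathbb E[P^k/P_a]=\frac{n+3m-1}{k_a+2}\mathbb E[P^k]$.

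The polynomial $\mathcal Bf$ has degree $n-1$. By (21) and induction on the degree, every polynomial $\chi$ therefore admits a polynomial $g$ such that
$$8H\,\mathcal L[g(P)]=\chi(P)-\bar\chi,\tag{22}$$
where $\bar\chi$ is the Dirichlet mean of $\chi$.

**The test function.** The vector $\mathsf G/\sum_a\mathsf G_a$ has this Dirichlet law and is independent of $\sum_a\mathsf G_a$. Also, $\mathbb E[1/\sum_a\mathsf G_a]=1/(3m-1)$. So the Dirichlet mean of $H$ is
$$\bar H=(3m-1)\,\mathbb E\Big[\Big(\sum_a\mathsf G_a^{-2}\Big)^{1/2}\Big].$$
Each truncation $\min(H,R)$ extends continuously to the closed simplex. By the Weierstrass theorem, there is a polynomial $\chi\le H$ whose mean $\bar\chi>0$ is as close to $\bar H$ as we wish. With $g$ from (22), define
$$F=2\log|z|-\frac1m\sum_aL_a+\frac{2(3m-1)}{\bar\chi}\,g(P).$$
This function is invariant, and its derivatives of orders one to three in $L$ are bounded. By (20) and (22),
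$$\mathcal LF=\frac{(3m-1)\chi}{4H\bar\chi}-\frac{\|\xi\|_1}{2m}\le\frac{3m-1}{4\bar\chi}-\frac{\|\xi\|_1}{2m}.$$
Combining this with (17) and (19),
$$\limsup_t\varrho_t\le\frac{\sqrt m\,(3m-1)}{2\bar\chi}+2\sqrt m\,C_F\sqrt b=\rho_m\frac{\bar H}{\bar\chi}+2\sqrt m\,C_F\sqrt b.$$

**Conclusion.** We have $\mathbb E\mathsf G_a^{-1}=\mathbb E\mathsf G_a^{-2}=1/2$, so Jensen's inequality gives $1/\sqrt2\le\rho_m<1$. Choosing first $\chi$ and then $b$ proves the bound in part 1. By the strong law, $m^{-1}\sum_a\mathsf G_a^{-2}\to1/2$. Fatou's lemma then gives $\limsup_m\rho_m\le1/\sqrt2$. Hence $\rho_m\to1/\sqrt2$. ∎

### D.2 Large batches

We show that two challengers rarely receive substantial effort in the same epoch. Fix $R>0$, and let
$$\psi(x)=\min\{\log\log(e+|x|),R\}.$$

**A one-step bound.** Let $X\sim\mathcal N(x+\eta,f)$, with $f>0$ and $|\eta|\le f/2$. We claim that, for an absolute constant $C_0$,
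$$\mathbb E\psi(X)\ge\max\{\psi(x),\psi(\sqrt f)\}-C_0.\tag{23}$$

Put $\Theta=\max(|x+\eta|,\sqrt f)$. On $[-\Theta/2,\Theta/2]$, the density of $X$ is at most an absolute constant times $1/\Theta$. So $\mathbb E\log^+(\Theta/|X|)$ is bounded by an absolute constant. Since $0\le y\psi'(y)\le1$ for almost every $y>0$, we have $\psi(X)\ge\psi(\Theta)-\log^+(\Theta/|X|)$.

Finally, $|x|\le\Theta+\Theta^2/2$ implies $e+|x|\le(e+\Theta)^2$. Hence $\psi(x)\le\psi(\Theta)+\log2$, and (23) follows.

**Collisions are rare.** Fix $\epsilon_1\in(0,1)$ and two challengers $a\ne a'$. Call epoch $t$ a *collision* of this pair if $\xi_{t,a}\ge\epsilon_1$ and $\xi_{t,a'}\ge\epsilon_1$. Take $F(L)=\psi(L_a-L_{a'})$.

Given the past, $\Lambda_{t,a}'-\Lambda_{t,a'}'$ is Gaussian with variance $f=V_{t,a}^2+V_{t,a'}^2$. Its mean has absolute value at most $f/2$, so (23) applies.

At a collision, $|L_{t,a}-L_{t,a'}|\le2\log(1/\epsilon_1)$. Hence $F(L_t)\le C_1$, where $C_1$ depends only on $\epsilon_1$. At all late collisions we also have $f\ge c\epsilon_1b$, with $c$ depending only on $m$. If $b$ is large enough in terms of $m$, $\epsilon_1$, and $R$, this gives $\psi(\sqrt f)=R$. Therefore
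$$\mathcal D_tF\ge-C_0+(R-C_1)\,\mathbf 1\{t\text{ is a collision}\}-o(1).$$
By (18), when $R>C_1$, the collisions of each pair have upper density at most $C_0/(R-C_1)$.

**Conclusion.** If no pair collides, then $\|\xi_t\|_1\le1+m\epsilon_1$. In every epoch, $\|\xi_t\|_1\le\sqrt m$. Since $d_t/b$ eventually lies in $[c,1]$, equation (17) gives
$$\limsup_t\varrho_t\le\frac{1+m\epsilon_1}{\sqrt m}+\frac{m^2C_0}{c\,(R-C_1)}.$$
Choosing $\epsilon_1$ small, then $R$ large, and then $b$ large proves part 2. ∎
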